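\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\qd}{\delta_q}
\newcommand{\qha}{\delta_{\mathrm{Haus}}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title[The Cost of a Private Floating Body]{The Cost of a Private Floating Body:\\ Optimal Rates for H\"older Queries in High Dimensions}
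\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The floating body is a multivariate version of the interquantile range. Ben-Eliezer, Mikulincer and Zadik showed that, under mild assumptions on a distribution in $\RR^d$, every H\"older function of its floating body can be estimated with pure differential privacy from polynomially many samples. We determine the sample complexity of this problem in high dimensions, up to logarithmic factors. For $h$-H\"older queries with constant $K$ and values in any $M$-dimensional normed space, error $\alpha$ costs
\[
\tilde\Theta\Big(\frac d{\eta^2}+\frac1{\eps\eta}\min\Big\{M,\ d\sqrt M,\ \frac{d^2}\eta\Big\}\Big)
\]
samples, where $\eta\asymp(\alpha/K)^{1/h}$. Their bound has the privacy term $dM^{1/h}/(\eps^{1/h}\eta)$. In the middle regime ours is also polynomially smaller than what later work on robustness and on query release provides.

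The lower bound rests on a geometric result: the floating bodies of admissible distributions have metric entropy $\tilde\Theta(d^2/\alpha^2)$ at Hausdorff scale $\alpha$. We also obtain the optimal rate for releasing the whole body, the optimal privacy term for its Steiner point, and a cheaper way to sample from it.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Quantiles describe where the bulk of a distribution lies without relying on its moments. This paper asks how many samples are needed to report such information about a high-dimensional distribution when the samples must be kept private.

For a law $\D$ on $\RR^d$ and $\theta\in\Sph$, write $\D_\theta(t)=\D\{x:\langle x,\theta\rangle\le t\}$. Fix $q\in(1/2,1)$. The directional quantiles and the \emph{floating body} of $\D$ are
\[
Q_\D(\theta)=\inf\{t:\D_\theta(t)\ge q\},\qquad
F_q(\D)=\{x:\langle x,\theta\rangle\le Q_\D(\theta)\text{ for all }\theta\in\Sph\}.
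\]
Statisticians know $F_q(\D)$ as a Tukey depth region. We use the following notion of privacy, in which $d_H(X,Y)$ counts the positions where two samples differ.

\begin{definition}
An algorithm $\mathcal A$ is $\eps$-differentially private ($\eps$-DP) if $\PP(\mathcal A(X)\in O)\le e^{\eps d_H(X,Y)}\PP(\mathcal A(Y)\in O)$ for all $X,Y\in(\RR^d)^n$ and all measurable $O$.
\end{definition}

The main theorem of Ben-Eliezer, Mikulincer and Zadik \cite{BMZ22} supplies an $\eps$-DP estimator for every statistic that is a H\"older function of the quantiles. They apply it to many quantiles at once, to the Steiner point of $F_q(\D)$, and to sampling from $F_q(\D)$. We replace the bound in that theorem by the optimal one.

\subsection{Our Contributions}\leavevmode

\para{The assumptions.} We work in the model of \cite[Definition 2]{BMZ22}.

\begin{definition}\label{def:adm}
Fix $R_{\max},R_{\min},r,L>0$ and a function $T(m)$ that is polynomial in $m$ and $d$. A law $\D$ is \emph{admissible} if:
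\begin{enumerate}
\item $|Q_\D(\theta)|\le R_{\max}$ for all $\theta$;
\item $F_q(\D)$ contains a ball of radius $R_{\min}$;
\item every $\D_\theta$ has a density, which is at least $L$ within distance $r$ of $Q_\D(\theta)$;
\item $\D\{\|x\|_2>T(m)\}\le1/m$ for all integers $m\ge1$.
\end{enumerate}
We denote the class of admissible laws by $\cP$.
\end{definition}

In \cite{BMZ22}, the fourth condition says that $m$ samples are polynomially bounded with high probability. Probability $1/2$ already implies the form above. For the rest of the introduction, $q$, $h$ and the parameters of $\cP$ are constants, and algorithms must succeed with probability $0.9$.

\para{H\"older queries.} Let $f$ take values in $\RR^M$, and suppose that moving all quantiles by at most $t$ moves $f$ by at most $Kt^h$. For a small target error $\alpha$, put $\eta=L(\alpha/K)^{1/h}$. For the $\ell_p$ norms, \cite[Theorem 11]{BMZ22} gives
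\begin{equation}\label{eq:old}
n=\tilde O\Big(\frac d{\eta^2}+\frac{d\,M^{1/h}}{\eps^{1/h}\eta}\Big).
\end{equation}

\begin{theorem}[informal]\label{thm:inf1}
In any norm on $\RR^M$, every such query has an $\eps$-DP estimator with error $\alpha$ that uses
\[
n=\tilde O\Big(\frac d{\eta^2}+\frac1{\eps\eta}\min\Big\{M,\ d\sqrt M,\ \frac{d^2}\eta\Big\}\Big)
\]
samples. If $\min\{M,\eta^{-2}\}\le2^{d/4}$, then in every norm some such query needs this many samples, up to logarithmic factors.
\end{theorem}

Thus the cost of privacy is linear in $M$ up to $M=d^2$, grows like $\sqrt M$ up to $M=d^2/\eta^2$, and then stops growing. The H\"older exponent affects it only through $\eta$. Theorems \ref{thm:upper} and \ref{thm:lower} are the formal statements. They also determine the rate for queries that depend on a restricted set of directions.

\para{The whole body.} The last regime corresponds to publishing the body itself.

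\begin{theorem}[informal]
For small $\alpha\ge2^{-d/8}$, releasing $F_q(\D)$ with Hausdorff error $\alpha$ under $\eps$-DP takes $\tilde\Theta(d/\alpha^2+d^2/(\eps\alpha^2))$ samples. The admissible floating bodies have metric entropy $\tilde\Theta(d^2/\alpha^2)$ at this scale.
\end{theorem}

A released body can be sampled any number of times. This reduces the cost of approximately uniform sampling from the $\tilde O(d^2/\alpha^{14}+d^4/(\eps^2\alpha^8))$ of \cite{BMZ22} to $\tilde O(d/\alpha^2+d^2/(\eps\alpha^2))$.

\para{The Steiner point.} For this canonical interior point, the privacy term in \cite{BMZ22} is $d^{5/2}/(\eps\alpha)$. The correct exponent is $3/2$.

\begin{theorem}[informal]
The Steiner point of $F_q(\D)$ can be estimated with error $\alpha$ under $\eps$-DP from $\tilde O(d^2/\alpha^2+d^{3/2}/(\eps\alpha))$ samples. For $\alpha\le c/\sqrt d$, every $\eps$-DP estimator needs $\Omega(d^{3/2}/(\eps\alpha))$ samples.
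\end{theorem}

\subsection{Further Comparison with Later Work}
Two developments since 2022 already improve \eqref{eq:old}. We have not seen their consequences for floating bodies written down, but we regard them as the state of the art.

First, Asi, Ullman and Zakynthinou \cite{AUZ23} and Hopkins, Kamath, Majid and Narayanan \cite{HKMN23} convert robust estimators into private ones. Empirical quantiles tolerate a fraction of order $\eta$ of corrupted points, so their reduction gives the privacy term $\tilde O(M/(\eps\eta))$. Second, Fitzsimons \cite{Fit26} proved that $k$ linear queries on a finite universe $G$ can be released with error $\eta$ from $O(\log k\log|G|/(\eps\eta^2))$ records. Zou \cite{Zou26} achieved this in time polynomial in $k$, $|G|$ and $n$. After discretizing points and halfspaces, either result gives $\tilde O(d^2/(\eps\eta^2))$.

The two outer branches of our upper bound can therefore be derived from known results, and so can the upper bounds for the whole body and the Steiner point. What is new is the middle branch and the optimality of the whole curve. At $M=d^2/\eta$, for example, both known routes cost $d^2/(\eps\eta^2)$, while the true cost is $d^2/(\eps\eta^{3/2})$. A square-root dependence on $M$ is familiar for \emph{linear} queries \cite{HT10,Nik23}. Here each of the $M$ coordinates may be a nonlinear function of all halfspace masses.

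As for lower bounds, a standard packing of centered Gaussians (compare \cite{BKSW19}) handles $M\le d^2$ but stops at $d^2/(\eps\eta)$. Hardt \cite{Har11} proved a bound of order $1/(\eps\eta^2)$ for a specially chosen workload of linear queries. We cannot choose the workload, since a floating body only records halfspaces, and only at one quantile level. Private halfspace counting and private Tukey regions in low dimension were studied in \cite{MN12} and \cite{GS20}.

\subsection{General Approach}
The proof has three steps.
\begin{itemize}
\item[1.] We round the data to a grid and score each candidate answer by the distance from the data to the admissible laws that have this answer. This is a minimum distance estimator in the sense of Donoho and Liu \cite{DL88}. Its scores are Lipschitz on all inputs, so no typical set is needed.
\item[2.] We select a candidate privately. Following Fitzsimons \cite{Fit26}, we take the upper envelope of a family of likelihoods, discounted by Hamming distance, and bound its mass with Maurey's sampling argument. The envelope is related to the Extension Lemma \cite{BCSZ18} and to inverse sensitivity \cite{AD20}. The analysis in \cite{Fit26} uses the explicit likelihood of multiplicative weights. To handle arbitrary Lipschitz scores we apply the envelope repeatedly, using each result as the prior for the next round.
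\item[3.] For the lower bound, we move a small part of a Gaussian to a distant cluster. The quantile function remains convex, so the floating body records it exactly. Tilting the direction sweeps the quantile hyperplane across the cluster and exposes values of its Fourier transform. We store many bits in those values.
\end{itemize}

\subsection{Future Directions}
As in \cite{BMZ22}, our estimators are not computationally efficient, and we have not optimized logarithmic factors. Our lower bound leaves open the case in which $M$ and $1/\eta$ are both exponential in $d$. It concerns the hardest query of each dimension, and particular queries can be cheaper. For the Steiner point, we do not know whether the non-private term $d^2/\alpha^2$ is needed.

\section{Preliminaries}
Constants $c,C$, and those implicit in asymptotic notation, depend only on $q$ and $h$ unless stated otherwise. A tilde hides factors polylogarithmic in the parameters and their reciprocals, except for the failure probability $\beta$ and the size of the direction set $A$. For a tuple $X$, we write $\hat X$ for its empirical measure.

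\subsection{Distances}
For nonempty $A\subseteq\Sph$, let
\[
\qd(\D,\D';A)=\sup_{\theta\in A}|Q_\D(\theta)-Q_{\D'}(\theta)|,\qquad \qd(\D,\D')=\qd(\D,\D';\Sph).
\]
The Hausdorff distance $\qha$ between nonempty compact convex sets is the uniform distance on $\Sph$ between their support functions. The empty set is at infinite distance from them. We use the following version of a lemma of Brunel \cite{Bru19}.

\begin{lemma}\label{lem:haus}
Let $F=F_q(\D)$ contain the ball $B(x_0,\rho)$, let $F'=F_q(\D')$, and suppose $\qd(\D,\D')\le t\rho$ with $t\le1$. Then
\[
(1-t)(F-x_0)\subseteq F'-x_0\subseteq(1+t)(F-x_0).
\]
In particular, $\qha(F,F')\le t\max_{x\in F}\|x-x_0\|_2$.
\end{lemma}
\begin{proof}
Translate so that $x_0=0$. Then $Q_\D\ge\rho$, so $(1-t)Q_\D\le Q_{\D'}\le(1+t)Q_\D$.
\end{proof}

\subsection{The Packing Argument}
The next lemma is a distributional form of the argument of Hardt and Talwar \cite{HT10}; see also \cite{BKSW19}.

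\begin{lemma}\label{lem:pack}
Let $\D^j=(1-\tau)\cG+\tau\mathcal E^j$ for $j\in[N]$, where $\cG$ and the $\mathcal E^j$ are laws, and let $O_1,\dots,O_N$ be disjoint measurable sets. Suppose that, for each $j$, an $\eps$-DP algorithm $\mathcal A$ lands in $O_j$ with probability at least $2/3$ on $n$ samples from $\D^j$. Then $n\ge\log(N/2)/(6\eps\tau)$.
\end{lemma}
\begin{proof}
Couple a sample $X$ from $\D^j$ with a sample $X^0$ from $\cG$ so that $\EE\,d_H(X,X^0)\le n\tau$. Markov's inequality and privacy give $2/3\le1/6+e^{6\eps n\tau}\PP(\mathcal A(X^0)\in O_j)$. Now sum over $j$.
\end{proof}

\section{The Optimal Rate for H\"older Queries}

\para{H\"older queries.} A \emph{query} is a map $f$ from laws on $\RR^d$ to $(\RR^M,\|\cdot\|)$, where the norm is arbitrary. Functions of the floating body are a special case.

\begin{definition}[{cf.\ \cite[Definition 10]{BMZ22}}]\label{def:holder}
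Let $h\in(0,1]$. A query is \emph{$h$-H\"older} with constant $K$ with respect to $A$ if
\begin{equation}\label{eq:holder}
\|f(\D)-f(\D')\|\le K\qd(\D,\D';A)^h
\end{equation}
for all laws $\D,\D'$. It is \emph{approximately $h$-H\"older} if \eqref{eq:holder} holds whenever $F_q(\D)$ contains a ball of radius $R_{\min}/2$, $F_q(\D)\subseteq B(0,R_{\max}+r)$, and $\qd(\D,\D')\le R_{\min}/4$.
\end{definition}

\para{The main result.} Let $a_0=\min\{r,R_{\min}/4\}$ and $w=\min\{d,\log_2(2|A|)\}$. For a quantile accuracy $a\in(0,a_0]$, put
\[
\eta=La,\qquad\eta_0=La_0,\qquad n_0=\frac w{\eta^2}+\frac d{\eta_0^2},\qquad
n_\beta=\Big(\frac1{\eta^2}+\frac1{\eps\eta}\Big)\log\frac2\beta .
\]
We assume that $\cP$ is nonempty, which forces $\eta\le\eta_0\le1/2$.

\begin{theorem}\label{thm:upper}
Let $\eps,\alpha>0$ and $\beta\in(0,1)$.
\begin{itemize}
\item[(a)] Let $f$ be approximately $h$-H\"older with constant $K$ with respect to $A$, and take $a=\min\{(\alpha/(2K))^{1/h},a_0\}$. There is an $\eps$-DP algorithm $\mathcal A$ that uses
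\[
n=\tilde O\Big(n_0+\frac1\eps\min\Big\{\frac M\eta,\ \sqrt{Mdn_0},\ dn_0\Big\}\Big)+O(n_\beta)
\]
i.i.d.\ samples $X$ from any $\D\in\cP$ and satisfies $\PP(\|\mathcal A(X)-f(\D)\|\le\alpha)\ge1-\beta$. If $f$ is $h$-H\"older, the term $d/\eta_0^2$ may be dropped from $n_0$.
\item[(b)] For every $a\in(0,a_0]$ there is an $\eps$-DP algorithm that uses $\tilde O(d/\eta^2+d^2/(\eps\eta^2))+O(n_\beta)$ samples from any $\D\in\cP$ and, with probability at least $1-\beta$, returns a law $\D^*$ with $\qd(\D^*,\D)\le a$. The output always belongs to a fixed list of $\exp\tilde O(d^2/\eta^2)$ admissible laws.
\end{itemize}
\end{theorem}

Since $n_0\le2d/\eta^2$, part (a) gives the upper bound in Theorem \ref{thm:inf1}. In the converse below, $\eta$ agrees with the $\eta$ above up to a constant factor.

\begin{theorem}\label{thm:lower}
There are a constant $c>0$ and an admissible class $\cP_q$, with $T(m)=2dm$ and the other parameters depending only on $q$, for which the following holds. Let $d\ge32$, fix any norm on $\RR^M$, and suppose that $\eta:=(\alpha/K)^{1/h}\le c$ and $\min\{M,\eta^{-2}\}\le2^{d/4}$. Consider $\eps$-DP algorithms that have error at most $\alpha$ with probability at least $2/3$ on every law in $\cP_q$.
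\begin{itemize}
\item[(a)] Some function of the floating body, $h$-H\"older with constant $K$ with respect to $\Sph$, requires
\[
n=\tilde\Omega\Big(\frac d{\eta^2}+\frac1{\eps\eta}\min\Big\{M,\ d\sqrt M,\ \frac{d^2}\eta\Big\}\Big).
\]
\item[(b)] For every integer $4\le b\le d/2$, there are a set $A$ with $\log|A|=O(b+\log(d/\eta))$ and a query, $h$-H\"older with constant $K$ with respect to $A$, that requires
\[
n=\tilde\Omega\Big(\frac b{\eta^2}+\frac1{\eps\eta}\min\Big\{M,\ \sqrt{Mdb},\ \frac{db}\eta\Big\}\Big).
\]
\end{itemize}
\end{theorem}

Dilating the data leaves $L(\alpha/K)^{1/h}$ unchanged. Applying Theorem \ref{thm:lower} to dilates of $\cP_q$ therefore shows that the dependence on $L$ is also correct.

\section{Applications}
In this section the parameters of $\cP$ are constants, $\alpha$ is below a small constant, and the success probability is $0.9$. A query that is undefined on the empty body is set to zero there.

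\para{Many quantiles and many outlier scores.} The distance from a point to $F_q(\D)$ measures how atypical the point is. Such distances are natural nonlinear queries to which the square-root regime applies.

\begin{corollary}
Under $\eps$-DP, with error $\alpha$ in every coordinate, one can release:
\begin{itemize}
\item[(a)] the quantiles in $M$ given directions, from $\tilde O\big(\frac1{\alpha^2}+\frac1{\eps\alpha}\min\{M,\sqrt{Md},d/\alpha\}\big)$ samples;
\item[(b)] the distances from $M$ given points to $F_q(\D)$, from $\tilde O\big(\frac d{\alpha^2}+\frac1{\eps\alpha}\min\{M,d\sqrt M,d^2/\alpha\}\big)$ samples.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:upper}(a) in $\ell_\infty^M$ with $h=1$. The first query is H\"older with $K=1$ and $w\le\log_2(2M)$. By Lemma \ref{lem:haus}, the second is approximately H\"older with $K=4(R_{\max}+r)/R_{\min}$.
\end{proof}

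\para{Releasing and sampling the body.}

\begin{corollary}\label{cor:body}
From $n=\tilde O(d/\alpha^2+d^2/(\eps\alpha^2))$ samples, an $\eps$-DP algorithm outputs a convex body $F^*$ with $\qha(F^*,F_q(\D))\le\alpha$. Moreover, if $U^*$ and $U$ are uniform points of $F^*$ and $F_q(\D)$, their laws satisfy $\frac1dW_2^2(U^*,U)\le\alpha$ in the quadratic Wasserstein distance.

For the class $\cP_q$, with $d\ge32$ and $2^{-d/8}\le\alpha\le c$, this sample size is necessary for Hausdorff error $\alpha$, up to logarithmic factors. In the same range, the logarithm of the Hausdorff $\alpha$-covering number of $\{F_q(\D):\D\in\cP_q\}$ is $\tilde\Theta(d^2/\alpha^2)$.
\end{corollary}
\begin{proof}
Use Theorem \ref{thm:upper}(b) with $a=tR_{\min}$ and $\beta=t$, where $t$ is a small constant multiple of $\alpha$. Let $F^*=F_q(\D^*)$ and $F=F_q(\D)$. On success, Lemma \ref{lem:haus} gives $\qha(F^*,F)\le2tR_{\max}\le\alpha$. In particular, the possible outputs form an $\alpha$-cover.

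Both laws are admissible, so the lemma applies in both orders. Hence $F\cap F^*$ occupies a fraction at least $(1-t)^d$ of each body. The laws of $U^*$ and $U$ are therefore within $dt+\beta$ in total variation. Both live in $B(0,R_{\max})$, so $W_2^2(U^*,U)\le4R_{\max}^2(d+1)t\le d\alpha$. The lower bounds are proved in Section \ref{sec:finish}.
\end{proof}

Unlike \cite[Corollary 16]{BMZ22}, the sampling guarantee does not assume a ball around the Steiner point.

\para{The Steiner point.} If $F$ has support function $h_F$ and $\theta$ is uniform on $\Sph$, the Steiner point of $F$ is $S(F)=d\,\EE[\theta\,h_F(\theta)]$.

\begin{corollary}\label{cor:steiner}
The point $S(F_q(\D))$ can be estimated with Euclidean error $\alpha$ under $\eps$-DP from $\tilde O(d^2/\alpha^2+d^{3/2}/(\eps\alpha))$ samples. For the class $\cP_q$, with $d\ge32$ and $\alpha\le c/\sqrt d$, at least $\Omega(d^{3/2}/(\eps\alpha))$ samples are necessary.
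\end{corollary}
\begin{proof}
Since $\EE|\langle u,\theta\rangle|\le d^{-1/2}$ for unit $u$, the map $S$ is $\sqrt d$-Lipschitz in $\qha$; see \cite[Lemma 13]{BMZ22}. By Lemma \ref{lem:haus}, Theorem \ref{thm:upper}(a) applies with $h=1$, $K=O(\sqrt d)$ and $M=d$. The lower bound is proved in Section \ref{sec:finish}.
\end{proof}

\section{Proof of the Upper Bound: Theorem \ref{thm:upper}}

\para{Organization.} After a sketch, Section \ref{sec:round} passes to a finite universe, Section \ref{sec:select} constructs the selection algorithm, and Section \ref{sec:together} combines the two.

\subsection{Proof Sketch}
We have to choose among $e^H$ candidates, where $H=\tilde O(\min\{M,dn_0\})$. Suppose we have a private way to guess a good candidate with probability $e^{-\Delta}$. A uniform guess achieves $\Delta=H$. Reweighting the guess by the scores, at inverse temperature of order $\Delta$, raises the success probability to a constant but spoils privacy. The envelope restores privacy, and its total mass determines the new value of $\Delta$, which is roughly $dn_0\Delta^2/(\eps n)^2$. Once $\eps n\gg\sqrt{Hdn_0}$, each round at least squares the ratio $\Delta/H$. A round also doubles the privacy loss, but there are only about $\log_2\log H$ rounds.

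\subsection{Rounding the Data}\label{sec:round}
Let $G$ be an $(a/8)$-net of $B(0,T(\lceil8/\eta\rceil))$ with $|G|\ge2$ and $\log|G|=\tilde O(d)$. Let $\Pi:\RR^d\to G$ be the nearest point map, with ties broken in a fixed order. Every $\D\in\cP$ satisfies
\begin{equation}\label{eq:round}
\D\{\|\Pi x-x\|_2>a/8\}\le\eta/8 .
\end{equation}
For a signed measure $\nu$ on $G$, define the seminorms
\[
\|\nu\|_A=\sup_{\theta\in A,\,t\in\RR}|\nu\{x:\langle x,\theta\rangle\le t\}|,\qquad
\|\nu\|_\circ=\max\Big\{\frac{\|\nu\|_A}\eta,\ \frac{\|\nu\|_{\Sph}}{\eta_0}\Big\}.
\]
Any two probability measures are within $1/\eta$ in $\|\cdot\|_\circ$. Hence
\begin{equation}\label{eq:sens}
\|\hat X-\hat Y\|_\circ\le\frac{d_H(X,Y)}{n\eta}\qquad(X,Y\in G^n).
\end{equation}

\begin{lemma}\label{lem:vc}
There is $V=O(n_0)$ with the following property. If $Z$ consists of $m$ i.i.d.\ samples from a law $P$ on $G$, then $\EE\|\hat Z-P\|_\circ\le\sqrt{V/m}$. In particular, some $Z\in G^m$ satisfies $\|\hat Z-P\|_\circ\le\sqrt{V/m}$.
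\end{lemma}
\begin{proof}
Over a set system of VC dimension $v$, the expected uniform deviation of the empirical measure is $O(\sqrt{v/m})$ \cite[Theorem 8.3.23]{Ver18}. Halfspaces have VC dimension at most $d+1$. If those with normals in $A$ shatter $v$ points, then also $2^v\le|A|(v+1)\le2|A|2^{v/2}$. Thus $v\le2w$. Now add the bounds for the two parts of $\|\cdot\|_\circ$.
\end{proof}

\begin{lemma}\label{lem:ident}
If $\D,\D'\in\cP$ and $\|\Pi\D-\Pi\D'\|_\circ\le1/2$, then $\qd(\D,\D';A)\le a$ and $\qd(\D,\D')\le a_0$. In the setting of Theorem \ref{thm:upper}(a), it follows that $\|f(\D)-f(\D')\|\le\alpha/2$.
\end{lemma}
\begin{proof}
Fix $\theta\in A$ and put $Q=Q_\D(\theta)$. We use \eqref{eq:round}, the hypothesis, \eqref{eq:round} again, and the density bound, in this order:
\[
\D'_\theta(Q+a)\ge(\Pi\D')_\theta(Q+\tfrac{7a}8)-\tfrac\eta8
\ge(\Pi\D)_\theta(Q+\tfrac{7a}8)-\tfrac{5\eta}8
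\ge\D_\theta(Q+\tfrac{3a}4)-\tfrac{3\eta}4\ge q .
\]
So $Q_{\D'}(\theta)\le Q+a$, and the two laws can be exchanged. The same computation with $(a_0,\eta_0)$ in place of $(a,\eta)$ covers every $\theta\in\Sph$. All conditions in Definition \ref{def:holder} now hold, and $Ka^h\le\alpha/2$.
\end{proof}

\subsection{The Selection Algorithm: Construction and Analysis}\label{sec:select}
Let $s_1,\dots,s_N$ be real functions of signed measures on $G$, each $1$-Lipschitz in $\|\cdot\|_\circ$. Put $H=\log(eN)$. For $X\in G^n$, the \emph{regret} of $j$ is $\reg_X(j)=s_j(\hat X)-\min_is_i(\hat X)$.

\begin{definition}
A \emph{$(\kappa,\Delta,\sigma)$-proposal} is a family $(\mu_X)_{X\in G^n}$ of strictly positive weight vectors on $[N]$, each of total mass at most $1$, such that for all $X,Y$ and $j$,
\[
\mu_X(j)\le e^{\kappa d_H(X,Y)}\mu_Y(j)\qquad\text{and}\qquad\mu_X\{\reg_X\le\sigma\}\ge e^{-\Delta}.
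\]
\end{definition}

Increasing any of the three parameters weakens the definition. The uniform distribution is a $(0,H,0)$-proposal.

Given a proposal, a number $\lambda>0$ and a signed measure $\nu$, define the probability vectors
\[
p_{X,\nu}(j)=\frac{\mu_X(j)e^{-\lambda s_j(\nu)}}{\sum_i\mu_X(i)e^{-\lambda s_i(\nu)}},\qquad p_X=p_{X,\hat X}.
\]
Bounding numerators and denominators separately gives, for every $u>0$,
\begin{align}
p_Y(j)&\le\exp\big(2\kappa d_H(X,Y)+2\lambda\|\hat Y-\nu\|_\circ\big)\,p_{X,\nu}(j),\label{eq:T1}\\
p_X\{\reg_X>\sigma+u\}&\le\frac{e^{-\lambda(\sigma+u)}}{e^{-\Delta}e^{-\lambda\sigma}}=e^{\Delta-\lambda u}.\label{eq:T2}
\end{align}
Fix
\[
\kappa_0=\frac\eps{8\log_2(2H)},\qquad\Delta_*=\log\big(2|G|^2(1+2/\kappa_0)\big)>1 .
\]

\begin{lemma}[One round]\label{lem:round}
Suppose that a $(\kappa,\Delta,\sigma)$-proposal exists, with $\Delta\ge1$. Then for every $u>0$ there is a $(2\kappa+\kappa_0,\Delta',\sigma+u)$-proposal with
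\[
\Delta'=\Delta_*+\frac{2^9V\log|G|}{(n\kappa_0)^2}\cdot\frac{\Delta^2}{u^2}.
\]
\end{lemma}
\begin{proof}
Take $\lambda=2\Delta/u$ and form the envelope
\[
g_X(j)=\max_{Y\in G^n}e^{-(2\kappa+\kappa_0)d_H(X,Y)}p_Y(j).
\]
By the triangle inequality, $g_X\le e^{(2\kappa+\kappa_0)d_H(X,Y)}g_Y$. Since $g_X\ge p_X$, inequality \eqref{eq:T2} gives $g_X\{\reg_X\le\sigma+u\}\ge1-e^{-\Delta}\ge1/2$. It remains to bound the mass of $g_X$.

Let $m=\lceil64\lambda^2V/(n\kappa_0)^2\rceil$. If $d_H(X,Y)=k$, then $\hat Y=\hat X+\frac kn(P-P')$ for some laws $P,P'$ on $G$. Apply Lemma \ref{lem:vc} to both laws. This gives $Z,Z'\in G^m$ such that the signed measure $\nu(k,Z,Z')=\hat X+\frac kn(\hat Z-\hat Z')$ satisfies
\[
\|\hat Y-\nu(k,Z,Z')\|_\circ\le\frac{2k}n\sqrt{\frac Vm}\le\frac{\kappa_0k}{4\lambda}.
\]
The same $m$ serves for every distance $k$. By \eqref{eq:T1},
\[
g_X(j)\le\sum_{k=0}^ne^{-\kappa_0k/2}\sum_{Z,Z'\in G^m}p_{X,\nu(k,Z,Z')}(j).
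\]
Each $p_{X,\nu}$ has mass one, so $g_X$ has mass at most $\Gamma=(1+2/\kappa_0)|G|^{2m}$. This number does not depend on $X$, and $\log(2\Gamma)\le\Delta'$. Hence $(g_X/\Gamma)_X$ is the required proposal.
\end{proof}

\begin{proposition}\label{prop:select}
Let $u>0$. There is an $\eps$-DP algorithm that, on every $X\in G^n$, has regret at most $u$ with probability at least $1-\beta$, provided that either
\[
n\ge\frac{8(H+\log\frac1\beta)}{\eps\eta u}
\qquad\text{or}\qquad
n\ge\frac{2^9\sqrt{VH\log|G|}}{\kappa_0u}+\frac{8(\min\{H,2\Delta_*\}+\log\frac1\beta)}{\eps\eta u}.
\]
\end{proposition}
\begin{proof}
Given an $(\eps/4,\Delta,u/2)$-proposal, sample from $p_X$ with $\lambda=2(\Delta+\log\frac1\beta)/u$. By \eqref{eq:T2}, the regret exceeds $u$ with probability at most $\beta$. By \eqref{eq:T1} and \eqref{eq:sens}, the privacy parameter is at most $\eps/2+2\lambda/(n\eta)$. This is at most $\eps$ when $n\ge8(\Delta+\log\frac1\beta)/(\eps\eta u)$. The uniform proposal now gives the first claim, which is the usual exponential mechanism \cite{MT07}.

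For the second claim, we construct such a proposal with $\Delta=\min\{H,2\Delta_*\}$. We may assume $H>2\Delta_*$. Put
\[
\Delta_i=2H\cdot4^{-i}\,2^{-2^i},\qquad u_i=2^{-i}u/4\qquad(i\ge0).
\]
Then $\Delta_0=H$ and $\Delta_i^2/u_i^2=2^7H\Delta_{i+1}/u^2$. Let $I\ge1$ be the first index with $\Delta_I\le2\Delta_*$. For $i<I$, Lemma \ref{lem:round} with parameters $\Delta_i,u_i$, together with the bound on $n$, gives
\[
\Delta'\le\Delta_*+\tfrac14\Delta_{i+1}\le\max\{2\Delta_*,\Delta_{i+1}\}.
\]
Starting from the uniform proposal, $I$ rounds therefore produce a $((2^I-1)\kappa_0,\,2\Delta_*,\,u/2)$-proposal. Finally, $2<\Delta_{I-1}\le2H\,2^{-2^{I-1}}$ implies $2^I\le2\log_2H$. So $(2^I-1)\kappa_0\le\eps/4$.
\end{proof}

\subsection{Putting it Together}\label{sec:together}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\cP^1,\dots,\cP^N$ be nonempty sets whose union is $\cP$. The scores
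\[
s_j(\nu)=\inf_{\D'\in\cP^j}\|\nu-\Pi\D'\|_\circ
\]
are $1$-Lipschitz. Round the sample with $\Pi$, call the result $X$, and run Proposition \ref{prop:select} with $u=1/20$ and failure probability $\beta/2$. Rounding does not increase Hamming distances, so the procedure is $\eps$-DP on all of $(\RR^d)^n$.

By Lemma \ref{lem:vc}, \eqref{eq:sens} and McDiarmid's inequality, $\|\hat X-\Pi\D\|_\circ\le1/20$ with probability at least $1-\beta/2$, once $n\ge C(n_0+\eta^{-2}\log\frac2\beta)$. In that case the smallest score is at most $1/20$. With probability at least $1-\beta$, this event holds and the selected index $j$ has score at most $1/10$. Then
\begin{equation}\label{eq:witness}
\|\Pi\D-\Pi\D'\|_\circ\le1/4\quad\text{for some }\D'\in\cP^j.
\end{equation}
We have $\Delta_*=\tilde O(d)$ and $\min\{H,2\Delta_*\}/\eta\le\sqrt{2H\Delta_*n_0}$. So the sample size needed for \eqref{eq:witness} is
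\begin{equation}\label{eq:cost}
\tilde O\Big(n_0+\frac1\eps\min\Big\{\frac H\eta,\sqrt{Hdn_0}\Big\}\Big)+O(n_\beta).
\end{equation}
We apply this to two covers.

\emph{Covering the answers.} By Lemma \ref{lem:range} in the appendix and the volume bound for nets, $f(\cP)$ contains an $(\alpha/2)$-net $t_1,\dots,t_N$ with $H=\tilde O(M)$. Let $\cP^j=\{\D'\in\cP:\|f(\D')-t_j\|\le\alpha/2\}$, and output $t_j$. By \eqref{eq:witness} and Lemma \ref{lem:ident}, the error is at most $\alpha$. Now \eqref{eq:cost} gives the first two branches of (a).

\emph{Covering the laws.} Here we use small databases, as in \cite{BLR13}. For $Z\in G^{\lceil64V\rceil}$, let $\cP^Z=\{\D'\in\cP:\|\Pi\D'-\hat Z\|_\circ\le1/8\}$. By Lemma \ref{lem:vc}, the nonempty sets among these cover $\cP$, and $H=\tilde O(dn_0)$. Fix a representative of each set, and let $\D^*$ represent the selected one. By \eqref{eq:witness}, $\|\Pi\D-\Pi\D^*\|_\circ\le1/2$, so Lemma \ref{lem:ident} applies. Returning $f(\D^*)$ gives the third branch of (a). Returning $\D^*$, with $A=\Sph$, gives (b).

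If $f$ is $h$-H\"older, we do not need the conclusion $\qd(\D,\D')\le a_0$ of Lemma \ref{lem:ident}. The argument then works with $\|\nu\|_\circ=\|\nu\|_A/\eta$ and $n_0=w/\eta^2$.
\end{proof}

\section{Proof of the Lower Bound: Theorem \ref{thm:lower}}

\subsection{Proof Sketch}
Ignoring logarithms, we construct $\exp(d^2\tau^2/\eta^2)$ laws that differ from a Gaussian in a $\tau$ fraction of their mass and whose floating bodies are $\eta$ apart. This works for all $\tau$ between $\eta$ and $1$. An $M$-dimensional query can tell $4^M$ of them apart, so Lemma \ref{lem:pack} gives
\[
n\gtrsim\frac{\min\{M,\ d^2\tau^2/\eta^2\}}{\eps\tau}.
\]
The three regimes come from $\tau=\eta$, $\tau=\eta\sqrt M/d$ and $\tau=1$.

\subsection{Floating Bodies of Gaussian Mixtures}
In general $Q_\D$ is not a support function, and laws with different quantiles may share a floating body. We first find a class in which this does not happen.

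Let $\cG=N(0,I_d)$, let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(q)>0$. We define $\cP_q$ by
\[
R_{\max}=2z,\quad R_{\min}=z/2,\quad r=1/2,\quad L=\varphi(z+1)/2,\quad T(m)=2dm .
\]

\begin{lemma}\label{lem:mix}
There is $\varsigma=\varsigma(q)\in(0,1/2)$ with the following property. Let $d\ge2$ and $\D=\nu*\cG$, where $\nu$ is a law with $\int\langle x,\theta\rangle^2\,d\nu\le\varsigma^2$ for all $\theta\in\Sph$. Then $\D\in\cP_q$, its marginal densities are at most $1$, and $z/2\le Q_\D\le2z$. Moreover, $Q_\D$ is the support function of $F_q(\D)$.
\end{lemma}
\begin{proof}
With $x\sim\nu$, we have $\D_\theta(t)=\EE\,\Phi(t-\langle x,\theta\rangle)$, with density $\EE\,\varphi(t-\langle x,\theta\rangle)\le1$. Both $\Phi$ and $\varphi$ are $1$-Lipschitz, so these two functions are uniformly within $\varsigma$ of $\Phi$ and $\varphi$. For small $\varsigma$ it follows that $|Q_\D-z|\le\min\{z,1\}/2$, and that the density is at least $L$ on $[z-1,z+1]$. The mean squared norm under $\D$ is at most $2d$, so Markov's inequality gives the tail condition.

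Let $\theta(s)$ be a unit-speed great circle, so that $\theta''=-\theta$. Put $Q(s)=Q_\D(\theta(s))$ and $Y=Q(s)-\langle x,\theta(s)\rangle$. Then $\EE\,\Phi(Y)=q$ and $\EE\,\varphi(Y)\ge L$. Since $\nu$ has finite second moments, the implicit function theorem shows that $Q$ is $C^2$. Differentiating once and twice gives
\begin{align*}
\EE\big[\varphi(Y)(Q'-\langle x,\theta'\rangle)\big]&=0,\\
\EE\big[\varphi'(Y)(Q'-\langle x,\theta'\rangle)^2\big]+\EE\big[\varphi(Y)(Q''+\langle x,\theta\rangle)\big]&=0 .
\end{align*}
Hence $|Q'|\le\varsigma/L$ and $|Q''|\le((\varsigma/L+\varsigma)^2+\varsigma)/L$. For small $\varsigma$ we get $Q+Q''>0$.

The positively homogeneous extension of $Q_\D$ is therefore convex on every two-dimensional subspace, and hence on $\RR^d$. A finite sublinear function is the support function of the intersection of the halfspaces that it defines. Here that intersection is $F_q(\D)$.
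\end{proof}

We call these laws \emph{nearly Gaussian}. For two of them, $\qd$ equals the Hausdorff distance between the floating bodies.

\subsection{Many Separated Floating Bodies}

\begin{proposition}\label{prop:family}
There are constants $c_1\in(0,1)$ and $C_2$ with the following property. Let $d\ge32$, $4\le b\le d/2$ and $0\le k\le d/4$ be integers, and let $\delta>0$ satisfy
\begin{equation}\label{eq:k}
\delta\,2^{k/2}(k+1)^6\le c_1 .
\end{equation}
Put $\tau=C_2\delta\,2^{k/2}(k+1)^3$. There are nearly Gaussian laws $\D^j=(1-\tau)\cG+\tau\mathcal E^j$, $j\in[N]$, with $\log_2N\ge2^kdb/64$, and a set $A$ with $\log|A|=O(b+\log(d/\delta))$, such that $\qd(\D^i,\D^j;A)\ge\delta$ for all $i\ne j$.
\end{proposition}

Each point of the added cluster carries an index and a payload. This pattern comes from the composition of lower bounds by Bun, Ullman and Vadhan \cite{BUV14}. Packings of matrices of bounded operator norm, as in Step 1, are standard and appear for example in \cite{dNM26}.

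\begin{proof}
\emph{Step 1: a code of covariance matrices.}
Consider the symmetric $b\times b$ matrices $E$ with zero diagonal and all other entries $\pm1$. For an absolute constant $C_0$, at least half of them have operator norm at most $C_0\sqrt b$ \cite[Section 4.4]{Ver18}. For such an $E$, call $\frac12(I+E/(C_0\sqrt b))$ a \emph{block}.

Let $p=\lfloor d/(2b)\rfloor$. A \emph{word} is a tuple $\omega=(S_y)_{y\in\{0,1\}^k}$ of block diagonal matrices with $p$ blocks each. Thus $0\preceq S_y\preceq I_{pb}$. A word is described by $\ell=2^kp\binom b2\ge2^kdb/16$ signs. Since $\binom b2\ge6$, there are at least $2^{5\ell/6}$ words. A Hamming ball of radius $\ell/8$ has at most $2^{0.55\ell}$ elements. Greedy selection therefore gives $N\ge2^{\ell/4}$ words, any two of which differ in at least $\ell/8$ signs.

Take two selected words $\omega\ne\omega'$. For $u\in\{0,1\}^k$, put
\[
W_u=2^{-k}\sum_y(-1)^{\langle u,y\rangle}(S_y-S'_y).
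\]
Each differing sign contributes $2/(C_0^2b)$ to $\sum_y\|S_y-S'_y\|_F^2$. By Parseval's identity,
\[
\sum_u\|W_u\|_F^2=2^{-k}\sum_y\|S_y-S'_y\|_F^2\ge\frac{p(b-1)}{8C_0^2}\ge\frac{pb}{16C_0^2}.
\]
The matrices have order $pb$, so some $W_u$ has operator norm at least $2^{-k/2}/(4C_0)$. This norm is attained in one block.

Let $\mathcal V$ be the union of $(1/4)$-nets of the unit spheres of the $p$ coordinate blocks, with $|\mathcal V|\le p\,9^b$. On a $(1/4)$-net, the quadratic form of a symmetric matrix reaches half of its norm in absolute value. Hence
\begin{equation}\label{eq:signal}
|v^{\mathsf T}W_uv|\ge\frac{2^{-k/2}}{8C_0}\quad\text{for some }u\in\{0,1\}^k,\ v\in\mathcal V .
\end{equation}

\emph{Step 2: the laws.}
Let $\Lambda=C_1(k+1)$, where $C_1$ is a large integer depending only on $q$. In particular, we require $\Lambda\ge\max\{64,8z,8\pi k\}$. Set $C_2=512\,C_0C_1^3$. Split $\RR^d=\RR\times\RR^k\times\RR^{pb}\times\RR^{d'}$, and note that $d'\ge1$.

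Let $\xi^\omega$ be the law of $(\Lambda,\Lambda y,g,0)$, where $y$ is uniform on $\{0,1\}^k$ and, given $y$, $g\sim N(0,S_y)$. Define
\[
\D^\omega=(1-\tau)\cG+\tau\,(\xi^\omega*\cG).
\]
The second moment of $\xi^\omega$ in any direction is at most $\Lambda^2(k+1)+1$. If $c_1$ is small enough in terms of $C_1$ and $C_2$, then \eqref{eq:k} gives $\tau(\Lambda^2(k+1)+1)\le\varsigma^2$. So $\D^\omega$ is nearly Gaussian.

\emph{Step 3: one quantile level sees the whole cluster.}
Let $\Theta$ be the set of unit vectors
\[
\theta=\Big(\frac\zeta\Lambda,\ \frac{\pi u}\Lambda,\ sv,\ *\Big),\qquad
|\zeta|\le\frac\Lambda2,\quad u\in\{0,1\}^k,\quad0\le s\le\frac12,\quad v\in\mathcal V .
\]
Here $*$ is the nonnegative multiple of a fixed unit vector of $\RR^{d'}$ that makes $\|\theta\|_2=1$. It exists because $1/4+\pi^2k/\Lambda^2+1/4\le1$.

Fix $\omega\ne\omega'$ and let $\gamma=\qd(\D^\omega,\D^{\omega'};\Theta)$. Take $u,v$ from \eqref{eq:signal}, and fix $s$. Let $\Psi_\omega$ be the distribution function of
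\[
Z_\omega=\pi\langle u,y\rangle+s\langle v,g\rangle+g_0,
\]
where $g_0$ is an independent standard normal. It does not depend on $\zeta$, and
\[
\D^\omega_\theta(t)=(1-\tau)\Phi(t)+\tau\Psi_\omega(t-\zeta).
\]
Evaluate this identity for both words at $t=Q_{\D^\omega}(\theta)$. The value for $\omega$ is $q$. The value for $\omega'$ is within $\gamma$ of $q$, because marginal densities are at most $1$. Thus $|\Psi_\omega-\Psi_{\omega'}|\le\gamma/\tau$ at the point $Q_{\D^\omega}(\theta)-\zeta$.

As $\zeta$ increases from $-\Lambda/2$ to $\Lambda/2$, this point moves continuously from at least $\Lambda/2$ to at most $2z-\Lambda/2\le-\Lambda/4$. The bound $\gamma/\tau$ therefore holds on all of $[-\Lambda/4,\Lambda/4]$.

Given $y$, each of $Z_\omega,Z_{\omega'}$ is Gaussian with mean in $[0,\Lambda/8]$ and variance at most $2$. So $|\Psi_\omega(t)-\Psi_{\omega'}(t)|\le e^{-t^2/16}$ for $|t|\ge\Lambda/4$. Integration by parts now gives
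\begin{equation}\label{eq:cos}
|\EE\cos Z_\omega-\EE\cos Z_{\omega'}|\le\int_\RR|\Psi_\omega-\Psi_{\omega'}|\le\frac{\Lambda\gamma}{2\tau}+e^{-\Lambda^2/256}.
\end{equation}

\emph{Step 4: reading the code.}
The Gaussian characteristic function gives $\EE\cos Z_\omega-\EE\cos Z_{\omega'}=e^{-1/2}\psi(s^2/2)$, where
\[
\psi(x)=2^{-k}\sum_y(-1)^{\langle u,y\rangle}\big(e^{-x\,v^{\mathsf T}S_yv}-e^{-x\,v^{\mathsf T}S'_yv}\big),\qquad\psi'(0)=-v^{\mathsf T}W_uv .
\]
Since \eqref{eq:cos} holds for every $s\in[0,1/2]$, we have $|\psi|\le\Lambda\gamma/\tau+2e^{-\Lambda^2/256}$ on $[0,1/8]$.

On this interval, $\psi$ is within $8^{-\Lambda}$ of its Taylor polynomial $P$ of degree $\Lambda$ at $0$. The Markov brothers' inequality for an interval of length $1/8$ says that $|P'(0)|\le16\Lambda^2\max_{[0,1/8]}|P|$. With \eqref{eq:signal}, this yields
\[
\frac{2^{-k/2}}{8C_0}\le16\Lambda^2\Big(\frac{\Lambda\gamma}\tau+2e^{-\Lambda^2/256}+8^{-\Lambda}\Big).
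\]
For $C_1$ large, the last two terms contribute at most half of the left side, for every $k\ge0$. Therefore
\[
\gamma\ge\frac{\tau\,2^{-k/2}}{256\,C_0\Lambda^3}=2\delta .
\]

\emph{Step 5: finitely many directions.}
The set $\Theta$ lies in a union of $2^k|\mathcal V|$ unit spheres of dimension at most three. Let $A$ be a $\delta/(4z)$-net of this union. By \eqref{eq:k}, $k=O(\log(1/\delta))$, so we can take $\log|A|=O(b+\log(d/\delta))$. Each $Q_{\D^\omega}$ is the support function of a subset of $B(0,2z)$, and so is $2z$-Lipschitz. Hence $\qd(\D^\omega,\D^{\omega'};A)\ge\gamma-\delta\ge\delta$.
\end{proof}

\subsection{From Separated Bodies to Hard Queries}\label{sec:finish}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
We prove both parts together. For (a), take $b=\lfloor d/2\rfloor$ and let $\dist(\D,\D')=\qha(F_q(\D),F_q(\D'))$. For (b), let $\dist=\qd(\cdot,\cdot;A)$, with $A$ chosen below. It suffices to find a query for each of the two summands, and to keep the harder one. Put $\delta=2(200\alpha/K)^{1/h}$. Then $\eta\le\delta\le C\eta$, and we may assume $\delta\le\min\{c_1,z\varsigma^2/3\}$. In particular, $\delta\le z/4$.

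\emph{Bump functions.} For a nearly Gaussian law $\D^0$, let $g(\D)=(\delta/2-\dist(\D,\D^0))_+$. In case (b), $g$ is $1$-Lipschitz in $\qd(\cdot,\cdot;A)$. In case (a), we claim that it is $12$-Lipschitz in $\qd$. To check this for a pair $\D,\D'$, we may assume $g(\D)>0$. Comparing support functions gives $B(0,z/4)\subseteq F_q(\D)\subseteq B(0,3z)$. If $\qd(\D,\D')\le z/4$, the claim follows from Lemma \ref{lem:haus}. Otherwise it follows from $0\le g\le z/8$. In both cases, $g^h$ is $h$-H\"older with constant $12$.

\emph{The privacy term.} Let $k\ge0$ be the largest integer that satisfies \eqref{eq:k} and $2^k\le\max\{1,M/(db)\}$. Then $2^k\le\min\{M,\eta^{-2}\}\le2^{d/4}$, so Proposition \ref{prop:family} applies. Take its set $A$, and keep $4^M$ of its laws if it supplies more. The number $N$ of laws kept satisfies $N\ge4$ and $\log(N/2)\ge c\min\{M,2^kdb\}$. By Lemma \ref{lem:mix}, they are $\delta$-separated for either choice of $\dist$. So at any law, at most one of their bump functions $g_j$ is nonzero.

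By a volume comparison, the unit ball of $(\RR^M,\|\cdot\|)$ contains $4^M$ points $v_j$ at mutual distances at least $1/4$. Define
\[
f(\D)=\frac K{24}\sum_{j=1}^Ng_j(\D)^h\,v_j .
\]
At most two indices contribute to $f(\D)-f(\D')$, so $f$ is $h$-H\"older with constant $K$. In case (a) it depends only on the floating body. The values $f(\D^j)$ are at mutual distances at least $K(\delta/2)^h/96>2\alpha$. Lemma \ref{lem:pack} therefore gives
\[
n\ge\frac{c\min\{M,2^kdb\}}{\eps\,\delta\,2^{k/2}(k+1)^3}.
\]
If $M\le db$, then $k=0$ and the bound is $\Omega(M/(\eps\eta))$. Otherwise $2^kdb\le M$, and the maximality of $k$ gives $2^k=\tilde\Omega(\min\{M/(db),\eta^{-2}\})$. Since $k=O(\log(1/\eta))$, the bound becomes $\tilde\Omega(\min\{\sqrt{Mdb},db/\eta\}/(\eps\eta))$.

\emph{The non-private term.} We use the standard argument for detecting a spiked covariance \cite{BR13}. Let $\varrho=3\delta/z\le\varsigma^2$ and $A=\{\pm b^{-1/2}\}^b\times\{0\}^{d-b}$. For $v\in A$, the law $\D^v=N(0,I+\varrho vv^{\mathsf T})$ is nearly Gaussian, and $\dist(\D^v,\cG)\ge z(\sqrt{1+\varrho}-1)\ge\delta$.

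Let $g$ be the bump function at $\cG$, and let $f$ be $\frac K{24}g^h$ times a unit vector. Then $f(\D^v)=0$ and $\|f(\cG)\|>2\alpha$. An accurate estimator forces the total variation distance between $\cG^{\otimes n}$ and the uniform mixture of the laws $(\D^v)^{\otimes n}$ to be at least $1/3$. For independent uniform $v,v'\in A$, Gaussian integration shows that the $\chi^2$ divergence of the mixture from $\cG^{\otimes n}$ satisfies
\[
1+\chi^2=\EE\,(1-\varrho^2\langle v,v'\rangle^2)^{-n/2}\le\EE\,e^{n\varrho^2\langle v,v'\rangle^2}.
\]
Here $\langle v,v'\rangle$ is an average of $b$ independent signs. If $n\le b/(8\varrho^2)$, the right side is at most $(1-2n\varrho^2/b)^{-1/2}\le\sqrt{4/3}$. The total variation distance is then at most $\frac12\sqrt{\chi^2}<1/3$. Hence $n=\Omega(b/\eta^2)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Corollary \ref{cor:body}]
Take $\delta=3\alpha$, $b=\lfloor d/2\rfloor$, and the largest $k$ that satisfies \eqref{eq:k}. Then $2^k=\tilde\Omega(\alpha^{-2})$ and $2^k\le\alpha^{-2}\le2^{d/4}$. Proposition \ref{prop:family} gives $\exp\tilde\Omega(d^2/\alpha^2)$ floating bodies at mutual Hausdorff distances at least $3\alpha$. This bounds the covering number from below. Since $\tau\le1$, Lemma \ref{lem:pack} gives $n=\tilde\Omega(d^2/(\eps\alpha^2))$. An accurate body also distinguishes $\cG$ from the laws $\D^v$ above, so $n=\Omega(d/\alpha^2)$.
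\end{proof}

\begin{proof}[Proof of the lower bound in Corollary \ref{cor:steiner}]
For $u\in\Sph$, let $\D^u=(1-\tau)\cG+\tau N(\sqrt d\,u,I)$, where $\tau d\le\varsigma^2$. This law is nearly Gaussian. The support function of its floating body is $\theta\mapsto J(\sqrt d\langle u,\theta\rangle)$, where $J(x)$ solves $(1-\tau)\Phi(J)+\tau\Phi(J-x)=q$. Implicit differentiation gives $J'(x)\ge\tau\varphi(J(x)-x)$. So $J$ is increasing, and $J'\ge\tau\varphi(2z+1)$ on $[-1,1]$.

Let $x=\sqrt d\langle u,\theta\rangle$ with $\theta$ uniform on $\Sph$. By symmetry, $S(F_q(\D^u))=\sqrt d\,\EE[x(J(x)-J(0))]\,u$, and the coefficient does not depend on $u$. Since $\EE x^2=1$ and $\EE x^4\le3$, the Paley--Zygmund inequality gives
\[
\EE[x(J(x)-J(0))]\ge\tau\varphi(2z+1)\,\EE\min\{x^2,|x|\}\ge c\tau .
\]
Take $\tau=C\alpha/\sqrt d$ with $C$ large, which is allowed when $\alpha\sqrt d$ is small enough. Let $u$ range over a $(1/2)$-separated subset of $\Sph$ with at least $\max\{4,e^{cd}\}$ elements. The Steiner points are then more than $2\alpha$ apart. Lemma \ref{lem:pack} gives $n=\Omega(d/(\eps\tau))=\Omega(d^{3/2}/(\eps\alpha))$.
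\end{proof}

\appendix
\section{The Range of an Approximately H\"older Query}
Definition \ref{def:holder} only constrains nearby pairs of laws. We check that it still bounds the range of $f$, so that Theorem \ref{thm:upper} needs no separate boundedness assumption.

\begin{lemma}\label{lem:range}
If $f$ is approximately $h$-H\"older with constant $K$, then $f(\cP)$ lies in a ball of radius $CKR_{\min}^h(R_{\max}/R_{\min})^2/\eta_0$.
\end{lemma}
\begin{proof}
Let $\mathcal C^x$ be the rotationally symmetric Cauchy law with center $x$ and scale $\sigma=R_{\min}/\tan(\pi(q-\frac12))$. Its marginals are Cauchy with scale $\sigma$, and its quantile function is $\langle x,\theta\rangle+R_{\min}$. We join each $\D\in\cP$ to $\mathcal C^0$ by a short chain of laws.

Choose $x$ with $B(x,R_{\min})\subseteq F_q(\D)\subseteq B(0,R_{\max})$, and let $\D^s=(1-s)\D+s\,\mathcal C^x$. Then $Q_{\mathcal C^x}\le Q_{\D^s}\le Q_\D$. So all these quantiles lie in $[-R_{\max},R_{\max}]$, and $B(x,R_{\min})\subseteq F_q(\D^s)\subseteq B(0,R_{\max})$. Also $|\D^s_\theta-\D^{s'}_\theta|\le|s-s'|$.

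For $s_0=\eta_0/2$, we have $\D^{s_0}_\theta(Q_\D(\theta)-a_0)\le q-\eta_0+s_0<q$. Hence $\qd(\D,\D^{s_0})\le a_0\le R_{\min}/4$.

On $[-R_{\max},R_{\max}]$, the marginal densities of $\mathcal C^x$ are at least $\ell=\sigma/(\pi(\sigma^2+4R_{\max}^2))$. For $s,s'\ge s_0$ this gives $\qd(\D^s,\D^{s'})\le|s-s'|/(s_0\ell)$. So we reach $\mathcal C^x$ in $\lceil8/(\eta_0\ell R_{\min})\rceil$ further steps, each of $\qd$-length at most $R_{\min}/4$. Moving the center along the segment from $x$ to $0$ takes another $\lceil4R_{\max}/R_{\min}\rceil$ such steps.

The chain has $O((R_{\max}/R_{\min})^2/\eta_0)$ steps. Each meets the conditions of Definition \ref{def:holder} and changes $f$ by at most $KR_{\min}^h$.
\end{proof}

\end{document}
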